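\documentclass[11pt]{article}
\usepackage[a4paper,total={160mm,247mm},left=25mm,top=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\esssup}{ess\,sup}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\textbf{Optimal edge rigidity and freezing in random partitions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how sharply the first row of a random partition can be localized by a Hermitian Schur measure that involves only the first $d$ Miwa variables.
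The largest possible probability of the event $\lambda_1=N$ is of order $N^{-1/(2d+1)}$, with constants independent of both $d$ and $N$.
Hence no tuning of the parameters improves on the fluctuation exponent of the multicritical point of order $2d$.
When $N\to\infty$ and $(\log N)/d\to\delta\in(0,\infty)$, we characterize the limiting wave functions that leave finitely many particles beyond the edge.
In this regime the largest probability converges, and its limit is $1-(1+o(1))\frac{\delta}{\pi}\log\frac1\delta$ as $\delta\to0$.
Consequently, a first row of diverging length $N$ can be made asymptotically deterministic if and only if $d/\log N\to\infty$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Under the Plancherel measure, a first row of typical length $N$ fluctuates on the scale $N^{1/3}$, according to the Tracy--Widom distribution~\cite{BDJ}.
Smaller exponents occur at multicritical points, which were found in unitary matrix models~\cite{PS} and later for the momenta of fermions in flat traps~\cite{LMS}.
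The limit laws at these points are the higher-order Tracy--Widom distributions $F_p$, $p\in2\mathbb N$, which are governed by the Painlev\'e~II hierarchy~\cite{CCG}.

The Schur measure~\cite{Okounkov} has enough parameters to reach all of these points.
Kimura and Zahabi~\cite{KZ}, and independently Betea, Bouttier and Walsh~\cite{BBW1,BBW2}, showed that a suitable tuning of the Miwa variables produces fluctuations of size $N^{1/(p+1)}$ with the law $F_p$.
With the first $d$ Miwa variables one can reach the order $p=2d$.
Walsh~\cite{Walsh} found powers of $F_p$, with the same exponents, when the Fermi sea splits.
In these limit theorems a sequence of parameters is fixed and then multiplied by a large number.
They leave open whether a tuning that depends on $N$ can do better, and what happens when the number of parameters grows with $N$.

In this paper we find the limit of such improvements.
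For $t=(t_1,\dots,t_d)\in\mathbb C^d$, the \emph{Hermitian Schur measure of degree at most $d$} is
\begin{equation}\label{eq:schur}
 \PP_t(\lambda)=\frac{|s_\lambda(t)|^2}{Z},\qquad Z=\exp\Big(\sum_{n=1}^d n|t_n|^2\Big),
\end{equation}
where the Schur function is evaluated at the Miwa variables $(t_1,\dots,t_d,0,0,\dots)$.
We study
\begin{equation}
 M(d,N)=\sup_{t\in\mathbb C^d}\PP_t(\lambda_1=N),
\end{equation}
which is nondecreasing in $d$.
The letters $c,C$ denote positive absolute constants unless we say otherwise.

\begin{theorem}\label{thm:uniform}
For all integers $d,N\ge1$,
\begin{equation}\label{eq:main}
 c\,N^{-\frac1{2d+1}}\le M(d,N)\le13\,N^{-\frac1{2d+1}}.
\end{equation}
Every $t\in\mathbb C^d$ satisfies $1+(\operatorname{Var}\lambda_1)^{1/2}\ge c\,(\mathbb E\lambda_1)^{1/(2d+1)}$.
In the other direction, let $\sigma\ge1$ and
\begin{equation}\label{eq:optimal}
 t_n=\frac{(-1)^{n-1}\sigma}{n}\sum_{k=n}^d(k+1)\binom{2k}{k+n}\Big(\frac\sigma2\Big)^{2k},
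 \qquad \beta=\sigma+2\sum_{n=1}^d nt_n .
\end{equation}
Then $\sigma\le\beta^{1/(2d+1)}\le2\sigma$, and $\PP_t(|\lambda_1-\beta|>s\sigma)\le C\ee^{-c\sqrt s}$ for all $s\ge0$.
\end{theorem}

Thus the exponent $1/(2d+1)$ of~\cite{KZ,BBW1} is the best possible.
The multicritical measure itself is not optimal for large $d$: the width of its limit law exceeds that of~\eqref{eq:optimal} by a factor at least $cd$ (Section~\ref{sec:comparison}).

Because the constants in~\eqref{eq:main} do not depend on $d$, the fluctuations can be bounded once $d$ is of order $\log N$.
In this regime the higher-order Airy function is replaced by an infinite-dimensional family of wave functions, which we now describe.
For a bounded function $R$ on the circle with Fourier coefficients $\hat R(k)$, put
\begin{equation}
 E(R)=\sum_{k>0}k|\hat R(k)|^2,\qquad K_R(r,s)=\sum_{k\ge0}\hat R(r+k)\overline{\hat R(s+k)} .
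\end{equation}
The number $E(R)$ is the trace of $K_R$ on the positive integers.
If it is finite, we set
\begin{equation}
 F_R(j)=\det(1-K_R)_{\ell^2(j+1,j+2,\dots)},\qquad j\in\mathbb Z .
\end{equation}
Let $|\partial|$ be the Fourier multiplier $|k|$.
For $\delta>0$, let $\mathscr R_\delta$ be the set of $R$ with $|R|\le1$ and $E(R)<\infty$ for which there is a function $U\in L^2$ such that
\begin{equation}\label{eq:admissible}
 U\ge0,\qquad |\partial|U\le1,\qquad UR=0\ \text{a.e.},\qquad \esssup U\ge\delta .
\end{equation}
The second inequality is meant in the sense of distributions.
The function $U$ plays the role of a Green function of the complement of the support of $R$.
Finally, let $J(k)$ be the coefficient of $z^k$ in $\exp\sum_n(t_nz^n-\bar t_nz^{-n})$.

\begin{theorem}\label{thm:wave}
Let $(d,N)$ run through a sequence with $N\to\infty$ and $(\log N)/d\to\delta\in(0,\infty)$.
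Let $R$ be bounded with $E(R)<\infty$.
There are parameters $t\in\mathbb C^d$ such that
\begin{equation}\label{eq:wavelimit}
 J(N+k)\longrightarrow\hat R(k)\qquad\text{for every }k\in\mathbb Z
\end{equation}
if and only if $R\in\mathscr R_\delta$.
In that case they can be chosen so that also $\PP_t(\lambda_1-N\le j)\to F_R(j)$ for every $j$.
If $R\neq0$, this limit is the distribution function of a probability measure on $\mathbb Z$.
\end{theorem}

\begin{theorem}\label{thm:freeze}
Along every sequence as in Theorem~\ref{thm:wave},
\begin{equation}\label{eq:crossover}
 M(d,N)\longrightarrow\mathfrak m(\delta):=\sup_{R\in\mathscr R_\delta}\big(F_R(0)-F_R(-1)\big).
\end{equation}
We have $c\,\ee^{-\delta/2}\le\mathfrak m(\delta)\le13\,\ee^{-\delta/2}$, and
\begin{equation}\label{eq:sharp}
 1-\mathfrak m(\delta)=\frac\delta\pi\Big(\log\frac1\delta+O\Big(\log\log\frac1\delta\Big)\Big)\qquad(\delta\to0).
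\end{equation}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $N\to\infty$ and $d=d(N)$.
Hermitian Schur measures of degree at most $d$ can make $\lambda_1-N$ tight if and only if $\liminf d/\log N>0$.
They can achieve $\PP_t(\lambda_1=N)\to1$ if and only if $d/\log N\to\infty$.
\end{corollary}

As in~\cite{KZ}, we work with the wave function.
The upper bound in~\eqref{eq:main} combines a sublevel set estimate with van der Corput's lemma, a standard pairing in the theory of oscillatory integrals (see~\cite{CCW}).
The sublevel estimate is the sharp Remez inequality of Tikhonov and Yuditskii~\cite{TY}, whose sharpness is needed for the constant in~\eqref{eq:sharp}.
The constructions use all the multicritical terms of orders $2,4,\dots,2d$ at once.
That lower-order terms can be kept in the scaling limit was noted in~\cite{KZ,CCG}.
The new point is that they can be chosen to make the estimates uniform in $d$.

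Section~\ref{sec:schur} expresses the law of $\lambda_1$ through two quadratic functionals of the wave function.
Section~\ref{sec:upper} proves that the edge cannot be too rigid, and Section~\ref{sec:optimal} constructs measures that attain this bound.
Section~\ref{sec:log} proves Theorem~\ref{thm:wave}.
Section~\ref{sec:freeze} proves Theorem~\ref{thm:freeze} and Corollary~\ref{cor:threshold}, and restates the results for the unitary matrix model.

\section{Schur measure of finite degree}\label{sec:schur}

Functions on the circle are $2\pi$-periodic functions of $\phi$.
The integral $\int f$, the norm $\|f\|_2$ and the measure $|A|$ of a set refer to $\dd\phi/2\pi$.
The wave function and the dispersion of the measure~\eqref{eq:schur} are
\begin{equation}
 \mathsf J(\phi)=\exp\sum_{n=1}^d\big(t_n\ee^{\ii n\phi}-\bar t_n\ee^{-\ii n\phi}\big)=\sum_{k\in\mathbb Z}J(k)\ee^{\ii k\phi},
 \qquad D(\phi)=2\re\sum_{n=1}^d nt_n\ee^{\ii n\phi}.
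\end{equation}
Thus $\mathsf J=\ee^{\ii S}$, where $S$ is the primitive of $D$ with mean zero.
Every real trigonometric polynomial of degree at most $d$ and mean zero is the dispersion of exactly one $t\in\mathbb C^d$.

By Okounkov's theorem~\cite{Okounkov}, the particles $\{\lambda_i-i+1\}_{i\ge1}\subset\mathbb Z$ form a determinantal process with the kernel
\begin{equation}\label{eq:kernel}
 K(r,s)=\sum_{k\ge0}J(r+k)\overline{J(s+k)} .
\end{equation}
The rightmost particle is at $\lambda_1$.
Since $|\mathsf J|=1$, the kernel is an orthogonal projection.
For an integer $N$ we put $v=\ee^{-\ii N\phi}\mathsf J$, so that $v'=-\ii(N-D)v$.
The density at $N$ and the expected number of particles beyond $N$ are
\begin{equation}
 \rho(N)=K(N,N)=\sum_{k\ge0}|\hat v(k)|^2,\qquad T(N)=\sum_{r>N}\rho(r)=E(v).
\end{equation}
Both are nonincreasing in $N$.

\begin{lemma}\label{lem:prob}
With $\rho=\rho(N)$ and $T=T(N)$,
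\begin{equation}
 1-T\le\PP_t(\lambda_1\le N)\le\ee^{-T},\qquad
 \rho\,(1-T)\le\PP_t(\lambda_1=N)\le\rho\min(1,\ee^{1-T}).
\end{equation}
\end{lemma}

\begin{proof}
A trace class operator with $0\le A\le1$ satisfies $1-\tr A\le\det(1-A)\le\ee^{-\tr A}$.
Applied to the restriction of $K$ to $(N,\infty)$, this gives the first pair of inequalities.
For the second pair we may assume $\rho>0$.
Conditionally on a particle at $N$, the other particles are determinantal with the kernel $K(r,s)-K(r,N)K(N,s)/\rho$.
This is a projection which differs from $K$ by a projection of rank one.
Its trace on $(N,\infty)$ therefore lies in $[T-1,T]$, and we apply the same inequalities to it.
\end{proof}

We need two properties of the functional $E$.
The space $H^{1/2}$ carries the norm given by $\sum_k(1+|k|)|\hat f(k)|^2$.

\begin{lemma}\label{lem:energy}
\textup{(a)} Let $V$ be a periodic Lipschitz function of $z=\phi-\ii y$, $y\ge0$, which vanishes for large $y$ and equals $f$ at $y=0$.
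Then
\[
 E(f)\le\frac1\pi\int_0^\infty\!\!\int_0^{2\pi}|\bar\partial V|^2\,\dd\phi\,\dd y .
\]
\textup{(b)} For bounded $f,g$ we have $E(fg)^{1/2}\le\|f\|_\infty E(g)^{1/2}+\|g\|_\infty E(f)^{1/2}$.
If $E(g)<\infty$, and the functions $f_n$ are uniformly bounded and tend to $0$ in $H^{1/2}$, then $E(f_ng)\to0$.
\end{lemma}

\begin{proof}
(a) Write $V=\sum_kV_k(y)\ee^{\ii k\phi}$.
The $k$th coefficient of $\bar\partial V$ is $\frac\ii2(kV_k-V_k')$.
For $k>0$ we have $V_k(0)=\int_0^\infty\ee^{-ky}(kV_k-V_k')\,\dd y$, and hence $k|V_k(0)|^2\le\frac12\int_0^\infty|kV_k-V_k'|^2\dd y$.
Now sum over $k$.

(b) Let $\Pi_+$ and $\Pi_-$ project onto the frequencies $k>0$ and $k\le0$.
Then $E(f)^{1/2}$ is the Hilbert--Schmidt norm of $\Pi_+f\Pi_-$, and
\[
 \Pi_+fg\Pi_-=\Pi_+f\,(\Pi_+g\Pi_-)+(\Pi_+f\Pi_-)\,g\Pi_- .
\]
This gives the inequality.
It also gives the limit, since multiplication by $f_n$ tends to zero in the strong operator topology.
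\end{proof}

\section{Anti-concentration of the first row}\label{sec:upper}

Let $\mathsf T_n$ be the Chebyshev polynomial.
The sharp Remez inequality~\cite{TY} states that an algebraic polynomial of degree at most $n$, whose modulus is at most $1$ on the unit circle outside a set of length $s<2\pi$, is bounded by $\mathsf T_n(\sec(s/4))$ on the whole circle.
Define the increasing function $\alpha:[0,\infty)\to[0,\pi)$ by
\begin{equation}\label{eq:alpha}
 \sec\frac{\alpha(\delta)}2=\cosh\frac\delta2 .
\end{equation}
Since $\mathsf T_{2d}(\cosh(\delta/2))=\cosh(d\delta)\le\ee^{d\delta}$, every trigonometric polynomial $P$ of degree at most $d$ satisfies, for $A>0$ and $\delta\ge0$,
\begin{equation}\label{eq:remez}
 \max|P|\ge A\,\ee^{d\delta}\quad\Longrightarrow\quad\big|\{|P|>A\}\big|\ge\frac{\alpha(\delta)}\pi .
\end{equation}

\begin{lemma}\label{lem:oscillation}
Let $N\ge1$, $A>0$ and $\Omega=\{|N-D|>A\}$.
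Then
\begin{equation}
 |\Omega^c|\le2\Big(\frac AN\Big)^{\frac1{2d}},\qquad
 \big|\widehat{v\mathbf 1_\Omega}(k)\big|\le\frac{4d}A\quad\text{for }|k|\le\frac A2 .
\end{equation}
\end{lemma}

\begin{proof}
The first bound is trivial if $A\ge N$.
Otherwise, as $N-D$ has mean $N$, we can apply~\eqref{eq:remez} with $\ee^{d\delta}=N/A$.
It remains to note that $1-\alpha(\delta)/\pi\le\cos(\alpha(\delta)/2)\le2\ee^{-\delta/2}$.

The set $\Omega$ has at most $2d$ components, and $D'$ has at most $2d$ zeros unless $D=0$.
So $\Omega$ splits into at most $4d$ arcs on which $D$ is monotone.
On each arc the phase of $v\ee^{-\ii k\phi}$ has a monotone derivative of modulus at least $A/2$.
By van der Corput's lemma~\cite[Ch.~VIII, \S1.2]{Stein}, the integral over such an arc with respect to $\dd\phi$ has modulus at most $6/A$.
The total is at most $24d/(2\pi A)\le4d/A$.
\end{proof}

\begin{proof}[Proof of the upper bound and the variance bound in Theorem~\ref{thm:uniform}]
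Put $\sigma=N^{1/(2d+1)}$ and $A=4d\sigma$.
Since $(4d)^{1/(2d)}\le2$ and $(\sigma/N)^{1/(2d)}=1/\sigma$, Lemma~\ref{lem:oscillation} gives
\[
 \|v\mathbf 1_{\Omega^c}\|_2^2\le\frac4\sigma,\qquad
 \sum_{0\le k\le\sigma}\big|\widehat{v\mathbf 1_\Omega}(k)\big|^2\le\frac{\sigma+1}{\sigma^2}\le\frac2\sigma .
\]
Hence $\sum_{0\le k\le\sigma}|\hat v(k)|^2\le(2+\sqrt2)^2/\sigma\le12/\sigma$.
The frequencies $k>\sigma$ contribute at most $T/\sigma$ to $\rho(N)$, where $T=T(N)$.
By Lemma~\ref{lem:prob},
\[
 \PP_t(\lambda_1=N)\le\frac{12+T}\sigma\min(1,\ee^{1-T})\le\frac{13}\sigma .
\]

Let $L$ and $s$ be the mean and the standard deviation of $\lambda_1$.
The variance bound is immediate if $s\ge L/4$.
Otherwise $[L-2s,L+2s]$ contains at most $4s+1$ integers, all larger than $L/2$.
Chebyshev's inequality then gives $\frac34\le13(4s+1)(L/2)^{-1/(2d+1)}$, as required.
\end{proof}

\section{Optimal edge scaling}\label{sec:optimal}

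A rigid edge requires a dispersion which stays near its maximum on a long arc and then drops.
If it drops abruptly, as the monomial of order $2d$ does, the wave function acquires high frequencies, and these put particles far beyond the edge.
We avoid this by following the profile $(1-x^2)^{-2}$, truncated to a polynomial.

\subsection{Soft wall estimate}

\begin{proposition}\label{prop:wall}
Let $Q$ be a real trigonometric polynomial in $\phi/2$ such that $Q^2$ is $2\pi$-periodic.
Let $\Lambda\ge1$ satisfy $|Q'(z)|\le\Lambda$ for $|\im z|\le1$.
For an integer $m\ge1$ and a real number $\theta\ge1$, put
\begin{equation}\label{eq:wall}
 P=\theta\Lambda\sum_{k=0}^m(k+1)Q^{2k},\qquad\beta=\int P,\qquad D=\beta-P .
\end{equation}
Then the Schur measure with dispersion $D$ satisfies, for every integer $N=\beta+s\Lambda$ with $s\ge0$,
\begin{equation}
 T(N)\le C\,\ee^{-c\sqrt s}\,\Lambda\int\ee^{-cQ^2}.
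\end{equation}
The constants do not depend on $Q$, $\Lambda$, $m$ or $\theta$.
\end{proposition}

\begin{proof}
Let $G(x)=\sum_{k\le m}(k+1)x^{2k}$ and $h(x)=1/m+(1-|x|)_+$.
The function $h$ is $1$-Lipschitz and at most $2$.
We first show that there is an absolute constant $c_0\in(0,\frac14]$ such that, for real $x$ and complex $\zeta$,
\begin{equation}\label{eq:G}
 |\zeta-x|\le c_0h(x)\quad\Longrightarrow\quad\re G(\zeta)\ge\tfrac12G(x)\ge c\,\frac{1+x^2}{h(x)^2}.
\end{equation}
We may assume $x\ge0$, and we write $h=h(x)$.

For $x\le1$ we have $ch^{-2}\le G(x)\le Ch^{-2}$.
The upper bound follows from $G(x)\le\min\{(1-x)^{-2},4m^2\}$.
The lower bound is clear if $h\ge\frac12$.
If $h<\frac12$, it follows by keeping the terms with $k\le1/h$, for which $x^{2k}\ge(1-h)^{2/h}\ge\frac1{16}$.
For $x\ge1$ we have $h=1/m$ and $G(x)\ge x^2m^2/2$.
This proves the last inequality in~\eqref{eq:G}.

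Next, $G(x+h/4)\le CG(x)$.
If $x\le\max(\frac12,1-\frac1m)$, then $x+h/4\le1$ and $h(x+h/4)\ge3h/4$, so this follows from the two-sided bound above.
Otherwise $x+h/4\le(1+1/m)x$, and the ratio is at most $\ee^2$.
Since $G$ has nonnegative coefficients, and is in particular convex,
\[
 |G(\zeta)-G(x)|\le G(x+c_0h)-G(x)\le4c_0\,G(x+h/4)\le\tfrac12G(x)
\]
for small $c_0$.
This proves~\eqref{eq:G}.

Now write $h=h(Q(\phi))$ and $Y(\phi)=c_0h/\Lambda$.
The function $Y$ is periodic, $c_0$-Lipschitz and at most $1$.
For $0\le y\le Y(\phi)$ we have $|Q(\phi-\ii y)-Q(\phi)|\le c_0h$.
The entire function $v$ satisfies $v'=-\ii(s\Lambda+P)v$, so~\eqref{eq:G} yields
\[
 \log|v(\phi-\ii y)|=-\int_0^y\big(s\Lambda+\re P(\phi-\ii y')\big)\dd y'
 \le-y\Lambda\Big(s+c\,\frac{1+Q(\phi)^2}{h^2}\Big).
\]
Apply Lemma~\ref{lem:energy}(a) to $V=v\chi$, where $\chi=\min\{1,(2-2y/Y(\phi))_+\}$.
The gradient of $\chi$ is bounded by $C/Y$ and supported in $Y/2\le y\le Y$.
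Therefore
\[
 T(N)\le C\Lambda\int\frac1h\exp\Big(-c_0sh-c\,\frac{1+Q^2}h\Big).
\]
We conclude using $h^{-1}\ee^{-c/(2h)}\le C$, \ $c_0sh+c/(2h)\ge\sqrt{2cc_0s}$, \ and $Q^2/h\ge Q^2/2$.
\end{proof}

\subsection{Example: superposition of multicritical terms}

\begin{proof}[End of the proof of Theorem~\ref{thm:uniform}]
For $\sigma\ge1$, take $Q=\sigma\sin(\phi/2)$, $\Lambda=\sigma$, $m=d$ and $\theta=1$ in~\eqref{eq:wall}.
The expansion $\sin^{2k}(\phi/2)=4^{-k}\sum_n(-1)^n\binom{2k}{k+n}\ee^{\ii n\phi}$ and the value $P(0)=\sigma$ show that $t$ and $\beta$ are given by~\eqref{eq:optimal}.
Since $\frac1{k+1}\le4^{-k}\binom{2k}k\le1$,
\begin{equation}\label{eq:beta}
 \sigma^{2d+1}\le\beta\le(d+1)^2\sigma^{2d+1}\le(2\sigma)^{2d+1}.
\end{equation}
Here $\Lambda\int\ee^{-cQ^2}\le C$, so Proposition~\ref{prop:wall} gives
\begin{equation}\label{eq:Tupper}
 T(N)\le C\ee^{-c\sqrt{(N-\beta)/\sigma}}\qquad(N\ge\beta).
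\end{equation}

For a bound in the other direction, let $N_0=\lfloor\beta\rfloor$ and $v=\ee^{-\ii N_0\phi}\mathsf J$.
On $|\phi|\le1/\sigma$ we have $|Q|\le\frac12$, hence $P\le2\sigma$ and $|v'|\le3\sigma$.
The Fej\'er kernel of degree $L$ has mass at most $C\sigma/L$ outside $[-\frac1{12\sigma},\frac1{12\sigma}]$.
If $L=\lceil C_1\sigma\rceil$ with $C_1$ large, the Fej\'er mean of $v$ thus differs from $v$ by at most $\frac12$ on $|\phi|\le1/(2\sigma)$.
Its modulus is at least $\frac12$ there, and Parseval's identity gives
\[
 \rho(N_0-L)\ge\sum_{|k|\le L}|\hat v(k)|^2\ge\frac1{8\pi\sigma}.
\]
As $\rho$ is nonincreasing, we obtain
\begin{equation}\label{eq:Tlower}
 T(N)\ge\frac{\beta-N}{8\pi\sigma}-C\qquad(N\in\mathbb Z).
\end{equation}
The tail bound of the theorem follows from~\eqref{eq:Tupper}, \eqref{eq:Tlower} and Lemma~\ref{lem:prob}.

It remains to prove the lower bound in~\eqref{eq:main}.
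There is an absolute constant $C_2\ge1$ such that $T(N)\le\frac14$ for $N\ge\beta+C_2\sigma$, and $T(N)\ge1$ for $N\le\beta-C_2\sigma$.
Fix first $N\ge(d+1)^2+C_2$.
By~\eqref{eq:beta}, $T(N)\le\frac14$ for $\sigma=1$, while $T(N)\ge1$ for large $\sigma$.
By continuity we can choose $\sigma$ with $T(N)=\frac12$.
Then $|N-\beta|<C_2\sigma$.
With $j=\lceil2C_2\sigma\rceil$ we get
\[
 \PP_t(\lambda_1=N)\ge\frac{\rho(N)}2\ge\frac{T(N)-T(N+j)}{2j}\ge\frac c\sigma .
\]
Moreover $\sigma^{2d+1}\le N+C_2\sigma$, which implies $\sigma\le CN^{1/(2d+1)}$.
This proves the bound for such $N$.

If $4+C_2\le N<(d+1)^2+C_2$, let $d'<d$ be the largest integer with $(d'+1)^2+C_2\le N$.
Then $N^{1/(2d'+1)}\le C$, so $M(d,N)\ge M(d',N)\ge c$.
For the finitely many $N<4+C_2$ we use $M(d,N)\ge M(1,N)>0$.
\end{proof}

\subsection{Comparison with the higher-order Tracy--Widom distribution}\label{sec:comparison}

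The multicritical measure of degree $d$ and order $p=2d$ has the dispersion $\beta-\theta(2\sin(\phi/2))^{2d}$, where $\beta=\theta\binom{2d}d$.
As $\theta\to\infty$, the law of $(\lambda_1-\beta)/\theta^{1/(p+1)}$ converges to $F_p$~\cite{KZ,BBW2}.
This is the law of the largest particle of the determinantal process with the kernel $\int_0^\infty\Ai_p(x+u)\Ai_p(y+u)\,\dd u$, where
\[
 \Ai_p(x)=\frac1\pi\int_0^\infty\cos\Big(\frac{k^{p+1}}{p+1}+xk\Big)\dd k .
\]
The scale $\theta^{1/(p+1)}$ is within a factor $2$ of $\beta^{1/(2d+1)}$.
The following bound therefore shows that, for large $d$, this limit law is wider than the law of $\lambda_1$ under~\eqref{eq:optimal} by a factor at least $cd$.

\begin{proposition}
The standard deviation of $F_p$ is at least $cp$ for all even $p\ge2$.
\end{proposition}

\begin{proof}
Let $k_0=(p+1)^{1/(p+1)}\in[1,2]$ and $x>0$.
Van der Corput's lemma gives $|\Ai_p(x)|\le1/x$, so the particle density at $x$ is at most $1/x$.
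It also bounds the integral over $k>k_0$ by $C/p$.
Dropping the term $(k/k_0)^{p+1}$ from the phase on $k<k_0$ costs another $C/p$.
Thus $\pi\Ai_p(x)=\sin(k_0x)/x+O(1/p)$.
For $1\le s\le p/2$, the expected number of particles beyond $s$ is
\[
 \int_s^\infty(x-s)\Ai_p(x)^2\dd x\ge\int_{2s}^p\frac x2\Big(\frac{\sin^2k_0x}{2\pi^2x^2}-\frac C{p^2}\Big)\dd x\ge c\log\frac ps-C .
\]
As in Lemma~\ref{lem:prob}, it follows that $F_p(\eta p)\le\frac14$ for a small absolute constant $\eta$ and all $p\ge1/\eta$.
By the density bound, every interval of length $\eta p/4$ then has probability at most $\frac12$.
This proves the claim for $p\ge1/\eta$.
The finitely many remaining laws are nondegenerate.
\end{proof}

\section{Wave function at logarithmic degree}\label{sec:log}

In this section we prove Theorem~\ref{thm:wave}.
The sequence $(d,N)$ is fixed throughout.

\subsection{Logarithmic potentials}

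Let $\mathscr U$ be the set of real $U\in L^2$ with $|\partial|U\le1$, and let $U_y=\ee^{-y|\partial|}U$ be the Poisson smoothing of $U$.
The following facts are standard in potential theory, and we include the proofs.

\begin{lemma}\label{lem:potential}
\textup{(a)} A real $U\in L^2$ belongs to $\mathscr U$ if and only if $U\le U_y+y$ a.e.\ for all $y>0$.
In that case $|\hat U(k)|\le1/|k|$ for $k\ne0$, and $\max(U,0)\in\mathscr U\cap H^{1/2}$.

\textup{(b)} If $P\neq0$ is a trigonometric polynomial of degree at most $q$, then $q^{-1}\log|P|\in\mathscr U$.

\textup{(c)} If $U\in\mathscr U$ and $y>0$, there are positive trigonometric polynomials $Q_q$ of degree at most $q$ such that $q^{-1}\log Q_q\to U_y$ uniformly.
\end{lemma}

\begin{proof}
(a) If $U\in\mathscr U$, then $\partial_yU_y=-(|\partial|U)_y\ge-1$.
Conversely, $(U-U_y)/y\to|\partial|U$ as $y\to0$.
The distribution $\nu=1-|\partial|U$ is a probability measure, which bounds the Fourier coefficients.
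The inequality $U\le U_y+y$ is preserved under maxima and holds for $U=0$.
Finally, if $U\in\mathscr U$ is nonnegative, then
\[
 \sum_k\frac{1-\ee^{-y|k|}}y|\hat U(k)|^2=\int U\,\frac{U-U_y}y\le\int U,
\]
and we let $y\to0$.

(b) Up to a constant, $\log|P|$ is a sum of at most $2q$ terms $\log|1-z_j\ee^{\ii\phi}|$ with $|z_j|\le1$.
Smoothing replaces $z_j$ by $\ee^{-y}z_j$.
Now use $|1-r\zeta|^2\ge r|1-\zeta|^2$ for $0<r<1$ and $|\zeta|\le1$.

(c) We have $U_y(\phi)=\hat U(0)+\int\log|1-\ee^{-y+\ii(\phi-\psi)}|^2\,\dd\nu(\psi)$.
Approximate $\nu$ weakly by averages of $q$ point masses.
\end{proof}

\subsection{Restriction on the limit}

Assume~\eqref{eq:wavelimit}.
Then $v\to R$ weakly in $L^2$, so $|R|\le1$.
We may assume $R\ne0$, since $0\in\mathscr R_\delta$.
Let $U^{(d)}=d^{-1}\log|N-D|\in\mathscr U$.
For every $\eta>0$, Lemma~\ref{lem:oscillation} with $A=\ee^{\eta d}$ shows that
\begin{equation}\label{eq:weak}
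 v\,\mathbf 1_{\{U^{(d)}>\eta\}}\longrightarrow0\quad\text{weakly in }L^2 .
\end{equation}
Since $N-D$ has mean $N$, we also have, for every $y>0$,
\begin{equation}\label{eq:max}
 \frac{\log N}d\le\max U^{(d)}\le\max U^{(d)}_y+y .
\end{equation}

By Lemma~\ref{lem:potential}(a), the functions $U^{(d)}-\int U^{(d)}$ lie in a compact subset of $L^2$.
The means $\int U^{(d)}$ are bounded below by~\eqref{eq:max} with $y=1$.
They are also bounded above.
Otherwise $U^{(d)}\to\infty$ in measure along a subsequence, and~\eqref{eq:weak} would give $R=0$.
So a subsequence of $U^{(d)}$ converges in $L^2$ to some $U^\infty\in\mathscr U$.

By~\eqref{eq:max}, $\delta\le\max U^\infty_y+y\le\esssup U^\infty+y$ for all $y>0$.
On the set $\{U^\infty>\eta\}$ the indicator in~\eqref{eq:weak} tends to $1$ in measure, so $R=0$ a.e.\ on this set.
Thus $U=\max(U^\infty,0)$ satisfies~\eqref{eq:admissible}, and $R\in\mathscr R_\delta$.

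\subsection{Construction of the limit}

For integers $j\ge0$ define the increasing seminorms
\[
 \|f\|_{(j)}^2=E(\ee^{\ii j\phi}f)=\sum_{k>-j}(k+j)|\hat f(k)|^2 .
\]
We show that every $R\in\mathscr R_\delta$ satisfies
\begin{equation}\label{eq:strong}
 \inf_{t\in\mathbb C^d}\|v-R\|_{(j)}\longrightarrow0\qquad\text{for every }j .
\end{equation}

This is enough for the theorem.
A diagonal choice of $t$ makes all the seminorms tend to zero, which gives~\eqref{eq:wavelimit}.
For each $j\in\mathbb Z$ it also gives Hilbert--Schmidt convergence of the matrix $(\hat v(r+k))_{r>j,\,k\ge0}$.
Hence the shifted kernel~\eqref{eq:kernel} converges to $K_R$ in trace norm on $(j,\infty)$, and $\PP_t(\lambda_1-N\le j)\to F_R(j)$.
By Lemma~\ref{lem:prob}, $1-T_j\le F_R(j)\le\ee^{-T_j}$, where $T_j=\sum_{k>j}(k-j)|\hat R(k)|^2$.
If $R\neq0$, this shows that $F_R(-\infty)=0$ and $F_R(+\infty)=1$.

Property~\eqref{eq:strong} is preserved under limits in the seminorms $\|\cdot\|_{(j)}$.
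The first two steps use this to simplify $R$.
From now on in this section, constants may depend on $R$ and on the polynomial $Q$ chosen below.

\medskip
\noindent\emph{Step 1: we may assume $\esssup U>\delta$ in~\eqref{eq:admissible}.}
This is clear for $R=0$.
Otherwise let $A=\{R\ne0\}$, and pick a point $\phi_0$ all of whose neighborhoods meet $A$ in positive measure.
A point has zero logarithmic capacity.
So there are functions $0\le\chi_n\le1$, each equal to $1$ near $\phi_0$, with $\chi_n\to0$ in $H^{1/2}$.
By Lemma~\ref{lem:energy}(b), $R(1-\chi_n)\to R$ in every seminorm.
It suffices to find, for each open arc $I\ni\phi_0$, a nonnegative $\tilde U\in\mathscr U$ which vanishes a.e.\ on $A\setminus I$ and has $\esssup\tilde U>\delta$.

For small $r>0$ let $w^0=2\log(r/|1-\ee^{\ii\phi}|)$ and $w=\max(w^0,0)$.
Let $\kappa_y\ge0$ be the average of the Poisson kernels over the depths in $(0,y)$.
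Comparing Fourier coefficients gives $(w^0-w^0_y)/y=\kappa_y-1$.
Where $w^0>0$ we have $w-w_y\le w^0-w^0_y$.
Elsewhere $w-w_y=-w_y\le-\frac y3\int w$ for $y\le1$, because the Poisson kernel is at least $\tanh(y/2)$.
So there is $c_r\in(0,1)$ with $(w-w_y)/y\le\kappa_y-c_r$ a.e.\ for all $y\le1$.

Let $A'$ be the part of $A$ within distance $r$ of $\phi_0$, and let $W=w*\mathbf 1_{A'}$.
Then $W\ge0$, and $W$ is supported in $I$ if $r$ is small.
Convolving the last inequality with $\mathbf 1_{A'}$ and letting $y\to0$ gives $|\partial|W\le\mathbf 1_{A'}-c_r|A'|$.
On the other hand, $U-U_y\le0$ a.e.\ on $A$.
Hence $(U-U_y)/y\le1-\mathbf 1_A$, and $|\partial|U\le1-\mathbf 1_A$.
The function $\tilde U=(U+W)/(1-c_r|A'|)$ has the required properties.

\medskip
\noindent\emph{Step 2: reduction to a smooth function.}
Choose $\eta>0$ with $\esssup U>\delta+3\eta$.
Take a smooth function $\vartheta:\mathbb R\to[0,1]$, supported in $[-\eta,\eta]$, with $\vartheta(0)=1$.
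By Lemma~\ref{lem:potential}(a), $U_y\to U$ in $H^{1/2}$ as $y\to0$.
Then $\vartheta(U_y)\to\vartheta(U)$ in $H^{1/2}$, by dominated convergence in the double integral formula for the norm.
Since $R\,\vartheta(U)=R$, Lemma~\ref{lem:energy}(b) allows us to replace $R$ by $R\,\vartheta(U_y)$, with $y$ so small that $\max U_y>\delta+3\eta$.

We next convolve with a narrow smooth probability density and multiply by a constant slightly smaller than $1$.
We may thus assume that $R$ is smooth, $\|R\|_\infty<1$, and $U_y\le2\eta$ on $\supp R$.
Apply Lemma~\ref{lem:potential}(c) to $U-\frac52\eta$ with $q$ large.
We obtain a positive trigonometric polynomial $Q$ of degree at most $q$ with
\begin{equation}\label{eq:Q}
 Q\le\tfrac12\ \text{ on }\supp R,\qquad\max Q>\ee^{q\delta}.
\end{equation}

\medskip
\noindent\emph{Step 3: a soft wall just below $N$.}
Fix $j$ and an integer $L>j$.
Choose $\Lambda$ for $Q$ as in Proposition~\ref{prop:wall}, and let $\beta_m=\Lambda\int\sum_{k\le m}(k+1)Q^{2k}$.
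Then $\beta_m^{1/m}\to\max Q^2$ and $\beta_{m+1}\le(1+2\max Q^2)\beta_m$.
For large $N$ we can therefore write
\[
 N-L=\theta\beta_m,\qquad1\le\theta\le1+2\max Q^2,\qquad m\sim\frac{\log N}{2\log\max Q}.
\]
By~\eqref{eq:Q}, $2qm\le d$ for large $N$.
So the dispersion $D_0=N-L-P$ defined by~\eqref{eq:wall} has degree at most $d$.
Let $v_0$ be its wave function multiplied by $\ee^{-\ii N\phi}$.
Proposition~\ref{prop:wall}, applied at the integer $N-j$, gives
\begin{equation}\label{eq:v0}
 \|v_0\|_{(j)}\le C\ee^{-c\sqrt{L-j}} .
\end{equation}
Write $v_0=\ee^{-\ii L\phi}u$, so that $u'=-\ii Pu$.
On $\supp R$ we have $Q\le\frac12$.
Hence each derivative of $P$, and therefore of $u$, is bounded on $\supp R$ uniformly in $N$ and $L$.

\medskip
\noindent\emph{Step 4: inserting $R$.}
We use the M\"obius transformation familiar from the approximation of bounded functions by Blaschke products (see~\cite{Garnett}).
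Put
\[
 v_1=\frac{R+v_0}{1+\bar Rv_0}=v_0\,\ee^{\ii\psi},\qquad\psi=2\im\log\big(1+R\bar u\,\ee^{\ii L\phi}\big).
\]
Expanding the geometric series gives
\[
 v_1-R-v_0=-\frac{\bar Rv_0(R+v_0)}{1+\bar Rv_0}=\sum_{n\ge1}f_n\,\ee^{-\ii nL\phi},
\]
where each $f_n$ is supported in $\supp R$ and $\sum_n\|f_n'\|_2\le C$ uniformly in $N$ and $L$.
We have
\[
 \|f_n\ee^{-\ii nL\phi}\|_{(j)}^2\le\sum_{k>L-j}k|\hat f_n(k)|^2\le\frac{\|f_n'\|_2^2}{L-j}.
\]
Together with~\eqref{eq:v0}, this shows that $\|v_1-R\|_{(j)}\le C(L-j)^{-1/2}$.

It remains to truncate $\psi$.
Expanding the logarithm and integrating by parts gives $|\hat\psi(0)|\le C/L$.
Let $\psi_d=\sum_{0<|k|\le d}\hat\psi(k)\ee^{\ii k\phi}$.
For fixed $L$, the function $\psi$ is bounded in $C^3$ uniformly in $N$, so $\psi-\hat\psi(0)-\psi_d\to0$ in $C^1$.
The dispersion $D_0+\psi_d'$ has degree at most $d$, and its shifted wave function is
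\[
 v=v_0\ee^{\ii\psi_d}=v_1(1+f),\qquad f=\ee^{\ii(\psi_d-\psi)}-1 .
\]
As $N\to\infty$ we have $\|f\|_\infty\le C/L+o(1)$ and $E(f)\to0$.
By Lemma~\ref{lem:energy}(b),
\[
 \limsup_{N\to\infty}\|v-R\|_{(j)}\le\frac C{\sqrt{L-j}}+\frac CL\big(1+\|R\|_{(j)}\big).
\]
Since $L$ is arbitrary, this proves~\eqref{eq:strong} and Theorem~\ref{thm:wave}. \qed

\section{Freezing transition}\label{sec:freeze}

\subsection{Crossover function}

Write $\pi(R)=F_R(0)-F_R(-1)$.
Theorem~\ref{thm:wave} gives $\liminf M(d,N)\ge\mathfrak m(\delta)$.

For the opposite inequality, choose a subsequence and parameters along which $\PP_t(\lambda_1=N)$ tends to $\limsup M(d,N)$.
This number is positive by~\eqref{eq:main}, so $T(N)$ is bounded by Lemma~\ref{lem:prob}.
Along a further subsequence $v$ converges weakly to a bounded function $R$.
Fatou's lemma gives $E(R)<\infty$, and Theorem~\ref{thm:wave} gives $R\in\mathscr R_\delta$.
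The tail bound $\sum_{k>n}|\hat v(k)|^2\le T(N)/n$ shows that $K(N+r,N+s)\to K_R(r,s)$ for all $r,s$.
If $\lambda_1=N$, then $N$ is occupied and $N+1,\dots,N+n$ are empty.
Hence
\[
 \limsup M(d,N)\le\det(1-K_R)_{\{1,\dots,n\}}-\det(1-K_R)_{\{0,\dots,n\}}.
\]
The right-hand side tends to $\pi(R)$ as $n\to\infty$.
This proves~\eqref{eq:crossover}.
The bounds $c\,\ee^{-\delta/2}\le\mathfrak m(\delta)\le13\,\ee^{-\delta/2}$ now follow from~\eqref{eq:main}.

\subsection{Approach to the frozen edge}

By~\eqref{eq:strong}, the inequalities of Lemma~\ref{lem:prob} pass to the limit.
For $R\in\mathscr R_\delta$ and $\rho_R=\sum_{k\ge0}|\hat R(k)|^2$, they give
\begin{equation}\label{eq:pi}
 \rho_R\,(1-E(R))\le\pi(R)\le\min\big(\rho_R,\ee^{-E(R)}\big).
\end{equation}
We first relate the condition~\eqref{eq:admissible} to the size of the zero set of $R$.

\begin{lemma}\label{lem:zero}
Every $R\in\mathscr R_\delta$ satisfies $|\{R=0\}|\ge\alpha(\delta)/\pi$.
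Conversely, if $|R|\le1$, $E(R)<\infty$, and $R$ vanishes on an arc of length greater than $2\alpha(\delta)$, then $R\in\mathscr R_\delta$.
\end{lemma}

\begin{proof}
Let $U$ satisfy~\eqref{eq:admissible}, and let $0<\eta<\delta/2$.
For small $y$ we have $\max U_y>\delta-\eta$.
Apply~\eqref{eq:remez} with $A=\ee^{q\eta}$ to the polynomials of Lemma~\ref{lem:potential}(c), and let $q\to\infty$.
This gives $|\{U_y\ge\eta\}|\ge\alpha(\delta-2\eta)/\pi$.
Letting $y\to0$ and then $\eta\to0$, we get $|\{U>0\}|\ge\alpha(\delta)/\pi$.

For the converse we may assume that the arc is centered at $\phi=\pi$ and has length $2\alpha(\delta')$ with $\delta'>\delta$.
The trigonometric polynomial $P=\mathsf T_q(\cosh\frac{\delta'}2\sin\frac\phi2)^2$ has degree $q$.
It is at most $1$ outside the arc, and its maximum is $\cosh^2(q\delta'/2)$.
By Lemma~\ref{lem:potential}, $U=q^{-1}\max(\log P,0)$ satisfies~\eqref{eq:admissible} for large $q$.
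\end{proof}

Put $\alpha=\alpha(\delta)$, $\mu=\alpha/\pi$ and $\ell=\log(1/\mu)$.
By~\eqref{eq:alpha}, $\alpha=\delta+O(\delta^3)$.
So~\eqref{eq:sharp} is equivalent to $1-\mathfrak m(\delta)=\mu(\ell+O(\log\ell))$.

\begin{proof}[Proof of the lower bound on $1-\mathfrak m(\delta)$]
Let $R\in\mathscr R_\delta$ and $\varepsilon=1-\pi(R)$.
We may assume $\varepsilon\le\mu\ell$.
Split $R=g+h$, where $h$ contains the frequencies $k>0$, and put $b=|\hat R(0)|^2$.
For small $\delta$, \eqref{eq:pi} gives
\[
 \|h\|_2^2\le E(R)\le2\varepsilon,\qquad b+\|h\|_2^2\ge1-\varepsilon .
\]
In particular $0\le1-b\le3\varepsilon$, and therefore
\begin{equation}\label{eq:logb}
 \log b+\|h\|_2^2\ge-\varepsilon-9\varepsilon^2 .
\end{equation}

By Lemma~\ref{lem:zero}, $R$ vanishes on a set $\Omega$ of measure $\mu$.
On this set $g=-h$.
Splitting $h$ at the frequency $1/\mu$ and using the Cauchy--Schwarz inequality, we find
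\[
 \int_\Omega|g|^2\le2\mu\Big(\sum_{0<k\le1/\mu}|\hat R(k)|\Big)^2+2\sum_{k>1/\mu}|\hat R(k)|^2\le2\mu(\ell+2)E(R).
\]
By concavity, $\int_\Omega\log|g|^2\le\mu\log\big(4\mu\ell(\ell+2)\big)$.
On the complement we use $\log x\le x-1$ and $\|R\|_2^2\le1-\mu$:
\[
 \int_{\Omega^c}\log|g|^2\le\|R\|_2^2-\|h\|_2^2-(1-\mu)\le-\|h\|_2^2 .
\]
The function $\bar g$ belongs to the Hardy space $H^2$, so Jensen's inequality gives $\log b\le\int\log|g|^2$.
Combining these bounds with~\eqref{eq:logb}, we obtain
\[
 \varepsilon+9\varepsilon^2\ge\mu\big(\ell-\log(4\ell(\ell+2))\big).
\]
Since $\varepsilon^2\le\mu^2\ell^2=o(\mu)$, it follows that $\varepsilon\ge\mu(\ell-C\log\ell)$.
\end{proof}

\begin{proof}[Proof of the upper bound on $1-\mathfrak m(\delta)$]
Let $\eta=1/\ell$, $B=\ell/2+\log\ell$, and $I_n=\{|\phi|\le(1+n\eta)\alpha\}$.
Let $g$ be the periodic outer function in the lower half-plane whose boundary modulus is $\ee^{-B}$ on $I_3$ and $1$ elsewhere.
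It has no positive frequencies, it is analytic across the interior of $I_3$, and $|\hat g(0)|=\ee^{-B(1+3\eta)\mu}$.
Let $\chi$ be the piecewise linear cutoff equal to $1$ on $I_1$ and to $0$ outside $I_2$.
We take $R=g\,(1-\chi)$.

Put $y_0=\eta\alpha/B$.
For $\phi\in I_2$ and $0\le y\le y_0$, the harmonic measure of $I_3^c$ at $\phi-\ii y$ is at most $Cy/(\eta\alpha)\le C/B$.
Hence $|g(\phi-\ii y)|\le C\ee^{-B}$ on this rectangle.
Apply Lemma~\ref{lem:energy}(a) to $V=g(\phi-\ii y)\chi(\phi)(1-y/y_0)_+$.
The cutoff has gradient at most $C/y_0$, on a set of area at most $C\alpha y_0$.
Therefore
\[
 E(R)=E(g\chi)\le C\ee^{-2B}\frac\alpha{y_0}=C\,\frac\mu{\ell^2}\,B\ell\le C\mu .
\]
By Lemma~\ref{lem:zero}, $R\in\mathscr R_\delta$.
Moreover $|\hat R(0)-\hat g(0)|\le C\mu$, so
\[
 \rho_R\ge|\hat R(0)|^2\ge1-2B(1+3\eta)\mu-C\mu\ge1-\mu(\ell+C\log\ell).
\]
Now~\eqref{eq:pi} gives $\pi(R)\ge1-\mu(\ell+C\log\ell)$.
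This completes the proof of Theorem~\ref{thm:freeze}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $\lambda_1-N$ is tight, then some value $N+O(1)$ has probability bounded below.
By~\eqref{eq:main}, $N^{1/(2d+1)}$ is bounded, so $\liminf d/\log N>0$.
Conversely, this condition implies that $d\ge\lceil\delta^{-1}\log N\rceil$ for some $\delta$ and all large $N$.
We then apply Theorem~\ref{thm:wave} with this smaller degree and a nonzero $R\in\mathscr R_\delta$.
By Lemma~\ref{lem:zero}, a small and narrow smooth bump will do.

If $d/\log N\to\infty$, monotonicity in $d$ gives $\liminf M(d,N)\ge\mathfrak m(\delta)$ for every $\delta>0$.
So $M(d,N)\to1$ by~\eqref{eq:sharp}.
If $d/\log N$ is bounded along a subsequence, then along it $\limsup M(d,N)\le\mathfrak m(\delta)<1$ for small $\delta$.
\end{proof}

\subsection{Unitary matrix model}

The distribution function of $\lambda_1$ is a normalized unitary matrix integral~\cite{BO,KZ}:
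\begin{equation}
 \PP_t(\lambda_1\le N)=\frac{\mathcal Z_N}Z,\qquad
 \mathcal Z_N=\int_{\mathrm U(N)}\exp\Big(2\re\sum_{n=1}^d(-1)^{n-1}t_n\tr X^n\Big)\dd X .
\end{equation}
The passage of $\mathcal Z_N/Z$ from $0$ to $1$ is the finite size form of the phase transition studied in~\cite{KZ,KZ2}.
By Theorem~\ref{thm:uniform}, this ratio increases by at most $13N^{-1/(2d+1)}$ between the sizes $N-1$ and $N$, for every real potential of degree at most $d$.
By Corollary~\ref{cor:threshold}, a suitable potential makes it jump from $o(1)$ to $1-o(1)$ in this single step exactly when $d/\log N\to\infty$.

\section{Discussion}

We have found the smallest possible order of edge fluctuations for Hermitian Schur measures of a given degree.
For fixed degree the multicritical exponent is optimal.
Fluctuations can be bounded at a degree proportional to $\log N$, where the limiting wave function is constrained only by its modulus and its support.
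Beyond that degree the first row can be frozen.

Several questions remain.
Our bounds count the degree of the potential, and Lemma~\ref{lem:oscillation} uses this.
We do not know whether~\eqref{eq:main} holds for $d$ nonzero Miwa variables with arbitrary indices.
We have no closed form for $\mathfrak m(\delta)$, and we do not know whether the optimal wave function vanishes on a single arc.
It would also be interesting to decide whether $N^{1/(2d+1)}M(d,N)$ converges for fixed $d$, and which solution of the Painlev\'e~II hierarchy then describes the optimal measure.

\end{document}
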